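# The Power Cost of First-Order Training with Analog Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study over-the-air federated learning in which the edge server adds the received signal to the global model and each device has a long-term transmit power limit. Channel noise accumulates in the model, so power must be spent continually to remove it. We ask how much extra power is needed because the devices see the loss only through its gradients at the noisy global models. We answer this to leading order for high-dimensional quadratic losses with condition number κ, at low signal-to-noise ratio. Compared with devices that know the loss completely, the best first-order algorithm needs (1+o(1)) ln²κ/(4π⁴) times the power in the worst case. The lower bound covers nonlinear, adaptive, and randomized algorithms with unlimited memory. We approach it with a closed-form algorithm that uses local channel information and O(ln κ) momentum buffers. For gradient descent, and for the OMUAA and OMUAA-DR algorithms with constant queue multipliers, the factor is at least √κ/4.**

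***Index Terms*—Federated learning, over-the-air computation, long-term power constraint, momentum, minimax lower bound**

## I. Introduction

Federated learning (FL) trains a shared model from data held by many devices [2]. In a wireless network, the devices can send their updates at the same time and let the channel add them [3]-[5]. This saves bandwidth, but it writes the receiver noise into the model.

Wang, Liang, Dong, Boudreau, and Abou-Zeid [1] proposed to treat the local models as design variables, chosen to minimize the time-averaged loss under individual long-term power limits. Their algorithms are Online Model Updating with Analog Aggregation (OMUAA) and its doubly regularized variant OMUAA-DR. In the gradient aggregation versions [1, Sec. VI], each device evaluates one gradient at the broadcast model and transmits a model difference.

This formulation allows any update rule, but its analysis does not say how much power a given loss requires. Devices that know the loss completely should apply the square root of the Hessian to the model error. A gradient supplies the Hessian itself applied to that error. Further products with the Hessian require moving the global model, which costs power and adds noise. This leads to our question: *how much power is unavoidably lost by observing the loss only through gradients at the noisy global models?*

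There are two main difficulties. First, a single update rule must serve all curvatures at once without knowing the eigenvectors. Second, a lower bound must allow updates that change over time and react to the trajectory, as virtual queues do, so frequency-domain arguments do not suffice.

We call the factor of extra power the *overhead*. For quadratic losses at low signal-to-noise ratio (SNR), we obtain the following results.

- We show that OMUAA and OMUAA-DR, with constant queue multipliers, have worst-case overhead at least $\sqrt\kappa/4$.
- We propose Momentum-Bank Analog Aggregation (MBAA). With one stored vector, as in OMUAA-DR, its overhead is at most $\kappa^{1/4}/4+\mathcal O(1)$. With $\mathcal O(\ln\kappa)$ stored vectors, it is at most $(1+\eta)\ln^2\kappa/(4\pi^4)$, for any fixed $\eta>0$ and large $\kappa$. Both bounds hold under fading and are independent of the dimension.
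- We prove that every first-order algorithm has worst-case overhead at least $(1-o(1))\ln^2\kappa/(4\pi^4)$. Hence both the order and the constant are exact.

Section II reviews earlier work, and Section III defines the overhead. Section IV presents MBAA, and Section V proves the lower bound. Section VI gives numerical values, and Section VII concludes.

## II. Related Work

### A. FL with Analog Aggregation

Power control for analog aggregation is studied in [3]-[5]. The joint design of [1] is extended to delayed information in [6], where the transmitted vector is again a rescaled gradient. Over-the-air momentum is analyzed in [7] and has the same order of convergence there as gradient descent. Minimax rates in the horizon, dimension, and SNR are derived in [8], [9], where the server is part of the design. We keep the server of [1] and determine the dependence on conditioning, which to our knowledge has not been done.

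### B. First-Order Methods with Memory and Noise

The closest lower bounds that we know are in [10]. They relate noise amplification to settling time for two-step momentum methods with constant parameters. Our resource is transmit power, and our bound places no restriction on memory or parameters.

Combining several momentum buffers is a known idea [11], and geometrically spaced buffers are used in [12] to accelerate stochastic gradient descent. With one buffer, our update has the form of quasi-hyperbolic momentum [13]. What is new in MBAA is the choice of weights and its power guarantee.

### C. Control Theory and Query Complexity

Our benchmark is a classical linear-quadratic calculation [14]. Competitive ratios for control with limited model information appear in [15], for a different information structure. Lemma 2 adapts a rotation argument from query complexity [16], [17]. Lemma 4 is in the spirit of Bode's sensitivity integral [18] and of determinant methods for Volterra operators [19].

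## III. System Model and Problem Formulation

### A. Learning Objective

There are $N$ devices with the common loss
$$f(\mathbf x)=f^\star+\tfrac12(\mathbf x-\mathbf x^\star)^\top\mathbf H(\mathbf x-\mathbf x^\star),\qquad \kappa^{-1}\mathbf I\preceq\mathbf H\preceq\mathbf I,$$
on $\mathbb R^d$. Gradients are exact. Remark 2 treats unequal local losses. We write
$$\epsilon=\kappa^{-1/2},\qquad \ell=\tfrac12\ln\kappa,\qquad m_H=\tfrac1d\operatorname{tr}\mathbf H^{1/2}.$$

### B. Analog Gradient Aggregation

At iteration $t$, device $n$ transmits $\mathbf s_t^n\in\mathbb C^d$ over the channel $\mathbf h_t^n$. As in [1, Eq. (65)], with a fixed power-scaling factor $\lambda$, the server broadcasts
$$\hat{\mathbf x}_t=\hat{\mathbf x}_{t-1}+\lambda\,\Re\Big\{\sum_n\mathbf h_t^n\circ\mathbf s_t^n\Big\}+\lambda\sigma\mathbf z_t ,$$
where $\circ$ is the entry-wise product. Unlike the analysis in [1], ours has no box constraint and uses i.i.d. Gaussian noise $\mathbf z_t\sim\mathcal N(\mathbf 0,\mathbf I)$.

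The channels are i.i.d. over time and independent of the noise. Each entry of $|\mathbf h_t^n|^2/\xi^n$ has mean one and variance at most a fixed $\vartheta$, which includes Rayleigh fading. The channels are *static* if all these entries equal one.

The power constraints over $T$ iterations are
$$\frac1T\sum_{t=1}^T\mathbb E\|\mathbf s_t^n\|^2\le\bar P^n,\quad\forall n.\tag{1}$$
Define $P=(\sum_n\sqrt{\xi^n\bar P^n})^2$ and the SNR $\rho=P/(d\sigma^2)$. The normalized error $\mathbf e_t=(\hat{\mathbf x}_t-\mathbf x^\star)/(\lambda\sigma)$ obeys
$$\mathbf e_t=\mathbf e_{t-1}+\mathbf u_t+\mathbf z_t,\qquad \mathbf u_t=\sigma^{-1}\Re\Big\{\sum_n\mathbf h_t^n\circ\mathbf s_t^n\Big\}.\tag{2}$$
We assume $\|\mathbf e_0\|^2\le rd$ for a fixed $r$.

For static channels, (1) and Minkowski's inequality give
$$\sum_t\mathbb E\|\mathbf u_t\|^2\le Td\rho.\tag{3}$$
Conversely, (3) implies (1) if device $n$ supplies the fraction $w^n=\sqrt{\xi^n\bar P^n/P}$ of $\mathbf u_t$.

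### C. Problem Formulation

The goal is to minimize, subject to (1), the excess loss
$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb Ef(\hat{\mathbf x}_t)-f^\star=\frac{\lambda^2\sigma^2d}{2}L_T,\qquad L_T=\frac1{Td}\sum_{t=1}^T\mathbb E\,\mathbf e_t^\top\mathbf H\mathbf e_t .$$
Our benchmark and the overhead are
$$\mathcal E^\star=\frac{\lambda^2\sigma^4(\operatorname{tr}\mathbf H^{1/2})^2}{8P},\qquad \frac{\mathcal E_T}{\mathcal E^\star}=\frac{4\rho L_T}{m_H^2}.\tag{4}$$
Since $\mathcal E^\star\propto1/P$, the overhead is also the factor of extra power at equal loss. The following proposition justifies the benchmark.

**Proposition 1.** Causal algorithms satisfying (1) have $\liminf_{T\to\infty}\mathcal E_T\ge\mathcal E^\star$, even if they know $f$. Over static channels, the rule $\mathbf u_t=-\alpha\mathbf H^{1/2}\mathbf e_{t-1}$, with $0<\alpha<1$ and (3) tight, has steady-state overhead at most $(1-\alpha/2)^{-2}$.

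*Proof:* Let $V_t=\mathbb E\,\mathbf e_t^\top\mathbf H^{1/2}\mathbf e_t$. By (2),
$$V_t\ge V_{t-1}+2\mathbb E\,\mathbf u_t^\top\mathbf H^{1/2}\mathbf e_{t-1}+dm_H.$$
Since $\mathbf h_t^n$ is independent of $\mathbf e_{t-1}$, the Cauchy–Schwarz inequality gives
$$\sum_t|\mathbb E\,\mathbf u_t^\top\mathbf H^{1/2}\mathbf e_{t-1}|\le\sqrt{Td\rho\,(TdL_T+rd)}.$$
Along any subsequence on which $L_T$ is bounded, some $t\in(T-\sqrt T,T]$ has $V_t=\mathcal O(\sqrt T)$. Summing up to this $t$ yields $m_H\le2\sqrt{\rho L_T}+o(1)$.

Under the stated rule, a mode with eigenvalue $a$ has stationary variance $1/(\alpha\sqrt a(2-\alpha\sqrt a))$. Thus $L_\infty\le m_H/(\alpha(2-\alpha))$ and $\rho\le\alpha m_H/(2-\alpha)$. ■

An algorithm is *first-order* if its signals at iteration $t$ are arbitrary, possibly randomized, functions of the channels up to time $t$ and of $\{\hat{\mathbf x}_{t'},\nabla f(\hat{\mathbf x}_{t'})\}_{t'<t}$. It may know the system parameters and the eigenvalues of $\mathbf H$. We seek
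$$\Gamma^\star(\kappa)=\limsup_{\rho\to0}\ \limsup_{T\to\infty}\ \sup_{d,\ \text{network},\ \text{eigenvalues}}\ \inf_{\text{algorithm}}\ \sup_{\text{eigenvectors},\ \mathbf x^\star}\frac{\mathcal E_T}{\mathcal E^\star},$$
where the network has SNR $\rho$ and the algorithm is first-order and satisfies (1).

We first evaluate the algorithms of [1]. Let $\chi=(\kappa^{1/4}+\kappa^{-1/4})/2$.

**Proposition 2.** Consider OMUAA or OMUAA-DR with gradient aggregation, identical devices, static channels, and a constant queue multiplier. As $\rho\to0$, for any stable and feasible tuning, the steady-state overhead is at least $(1-o(1))\,d\operatorname{tr}\mathbf H/(\operatorname{tr}\mathbf H^{1/2})^2$. This ratio can be arbitrarily close to $\chi^2>\sqrt\kappa/4$.

*Proof:* The updates [1, Eqs. (68), (69)] reduce to $\mathbf u_t=-\alpha'\mathbf H\mathbf e_{t-1}-\beta'\mathbf z_{t-1}$, with $\alpha'>0$ and $\beta'\ge0$. Put $c=\alpha'a$ and $v=(1-c-\beta')^2/(c(2-c))$. Mode $a$ has stationary variance $1+v$ and uses power $c^2v+(c+\beta')^2$. Hence $\rho\to0$ forces $\alpha',\beta'\to0$, and
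$$L_\infty\ge\frac{1-o(1)}{2\alpha'},\qquad\rho\ge(1-o(1))\frac{\alpha'\operatorname{tr}\mathbf H}{2d}.$$
For the last claim, place a fraction approaching $1/(1+\sqrt\kappa)$ of the eigenvalues at $1$ and the rest at $1/\kappa$. ■

## IV. Momentum-Bank Analog Aggregation (MBAA)

### A. MBAA Algorithm

MBAA has a step size $\alpha>0$, weights $c_0\ge0$ and $c_1,\dots,c_K>0$, and distinct decay rates $b_1,\dots,b_K\ge0$ that are not all zero. The server is unchanged.

**Algorithm 1** MBAA at device $n$

Set $\mathbf v_0^1=\dots=\mathbf v_0^K=\mathbf 0$. At iteration $t$:

1. Form $\mathbf g_t=c_0\nabla f(\hat{\mathbf x}_{t-1})+\sum_{k=1}^Kc_k\mathbf v_{t-1}^k$.
2. Transmit $\mathbf s_t^n=-\frac{\alpha w^n}{\lambda\xi^n}\,\overline{\mathbf h_t^n}\circ\mathbf g_t$.
3. Update $\mathbf v_t^k=(1-\alpha b_k)\mathbf v_{t-1}^k+\alpha\nabla f(\hat{\mathbf x}_{t-1})$ for each $k$.

In the terms of [1], the local model is $\hat{\mathbf x}_{t-1}-\alpha|\mathbf h_t^n|^2\circ\mathbf g_t/\xi^n$. Each iteration costs one gradient and $\mathcal O(Kd)$ operations.

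### B. Performance Bounds of MBAA

Define
$$F(s)=c_0+\sum_{k=1}^K\frac{c_k}{s+b_k},\qquad G_a(s)=\frac1{s+aF(s)},$$
$$J_1(a)=\frac a\pi\int_0^\infty|G_a(i\omega)|^2d\omega,\qquad J_2(a)=\frac{a^2}\pi\int_0^\infty|F(i\omega)G_a(i\omega)|^2d\omega,$$
$$\gamma(F)=\max_{1/\kappa\le a\le1}\frac{J_1(a)+J_2(a)}{\sqrt a}.$$

*1) Bound for General Weights:* Let $\mathbf A_a$ be the matrix of the linear system
$$\dot e=-ac_0e-\sum_kc_kv_k,\qquad\dot v_k=ae-b_kv_k.$$
Let $\boldsymbol\iota$ be the unit vector of the coordinate $e$, and put $\varphi_j(a)=\boldsymbol\iota^\top(\mathbf I+\alpha\mathbf A_a)^j\boldsymbol\iota$.

**Lemma 1.** The matrix $\mathbf A_a$ is Hurwitz. As $\alpha\to0$, uniformly in $a\in[1/\kappa,1]$,
$$\alpha a\sum_{j\ge0}\varphi_j^2\to J_1(a),\qquad\frac1\alpha\sum_{j\ge0}(\varphi_{j+1}-\varphi_j)^2\to J_2(a).$$

*Proof:* The function $ae^2+\sum_kc_kv_k^2$ has derivative $-2a^2c_0e^2-2\sum_kb_kc_kv_k^2$. On a trajectory where this vanishes, $v_k=0$ whenever $b_k>0$. Then $e=0$, and the remaining buffer, if any, is zero. LaSalle's principle gives stability.

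For small $\alpha$, the matrix $\boldsymbol\Sigma=\alpha\sum_j(\mathbf I+\alpha\mathbf A_a)^j\boldsymbol\iota\boldsymbol\iota^\top(\mathbf I+\alpha\mathbf A_a^\top)^j$ therefore exists and solves
$$\mathbf A_a\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf A_a^\top+\alpha\mathbf A_a\boldsymbol\Sigma\mathbf A_a^\top=-\boldsymbol\iota\boldsymbol\iota^\top.$$
This equation is nonsingular at $\alpha=0$, so $\boldsymbol\Sigma$ converges uniformly to the continuous-time Gramian. The impulse responses of $e$ and $\dot e$ on $(0,\infty)$ have Laplace transforms $G_a$ and $-aFG_a$. Parseval's identity gives both limits. ■

**Theorem 1.** For every $\eta>0$ there are $\rho_0,T_0>0$, depending only on $(F,\kappa,\vartheta,r,\eta)$, with the following property. If $\rho\le\rho_0$ and $T\ge T_0$, then MBAA with a suitable step size satisfies (1) and
$$\mathcal E_T\le(1+\eta)\,\gamma(F)^2\,\mathcal E^\star.$$

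*Proof:* Let $\bar{\mathbf u}_t=-\alpha\mathbf g_t/(\lambda\sigma)$. Then $\mathbb E\|\mathbf s_t^n\|^2=\bar P^n\mathbb E\|\bar{\mathbf u}_t\|^2/(d\rho)$, so (1) is equivalent to (3) for $\bar{\mathbf u}_t$.

We have $\mathbf u_t=\bar{\mathbf u}_t+\boldsymbol\zeta_t\circ\bar{\mathbf u}_t$, where $\boldsymbol\zeta_t=\sum_nw^n(|\mathbf h_t^n|^2/\xi^n-\mathbf 1)$ is independent of the past. Its entries have mean zero and variance at most $\vartheta$. Put $\tilde{\mathbf z}_0=\mathbf e_0$ and $\tilde{\mathbf z}_t=\mathbf z_t+\boldsymbol\zeta_t\circ\bar{\mathbf u}_t$. The latter are martingale differences, and
$$\mathbf e_t=\sum_{j=0}^t\varphi_j(\mathbf H)\tilde{\mathbf z}_{t-j},\qquad\bar{\mathbf u}_t=\sum_{j=0}^{t-1}(\varphi_{j+1}-\varphi_j)(\mathbf H)\tilde{\mathbf z}_{t-1-j}.$$
Given the channels, the trajectory is linear in $\mathbf e_0$ and the noise. Its second moments are thus the sums of those in two cases.

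Suppose first that $\mathbf e_0=\mathbf 0$, and let $U=\max_{t\le T}\|\mathbb E\,\bar{\mathbf u}_t\bar{\mathbf u}_t^\top\|$. The covariance of $\tilde{\mathbf z}_t$ is at most $(1+\vartheta U)\mathbf I$. Lemma 1 gives $U\le\mathcal O(\alpha)(1+\vartheta U)$, so $U=\mathcal O(\alpha)$.

Suppose next that the noise is zero, and let $U'=\sum_t\mathbb E\|\bar{\mathbf u}_t\|^2$. Lemma 1 gives $U'\le\mathcal O(\alpha)(rd+\vartheta U')$. Hence $U'=\mathcal O(\alpha rd)$ and $\sum_t\mathbb E\|\mathbf e_t\|^2=\mathcal O(rd/\alpha)$.

Let $\bar J_1,\bar J_2$ be the averages of $J_1,J_2$ over the eigenvalues. Both lie between positive constants. Adding the two cases, as $\alpha\to0$ and $T\to\infty$,
$$L_T\le(1+o(1))\frac{\bar J_1}\alpha,\qquad\frac1{Td}\sum_t\mathbb E\|\bar{\mathbf u}_t\|^2\le(1+o(1))\alpha\bar J_2 .$$
The choice $\alpha=\rho/((1+\eta/2)\bar J_2)$ is therefore feasible for small $\rho$ and large $T$. The claim follows from (4) and $4\bar J_1\bar J_2\le(\bar J_1+\bar J_2)^2\le\gamma(F)^2m_H^2$. ■

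**Corollary 1.** Set $K=1$, $c_0=\kappa^{1/4}/\sqrt{2\chi}$, $b_1=\epsilon c_0$, and $c_1=1-c_0b_1$. Then Theorem 1 holds with $\gamma(F)^2\le(1+\chi)^2/(2\chi)$.

*Proof:* We have $c_1\ge1/2$ and $G_a(s)=(s+b_1)/(s^2+(b_1+ac_0)s+a)$. The standard second-order integrals give
$$J_1+J_2=\frac{2a+b_1^2+a^2c_0^2}{2(b_1+ac_0)}\le\sqrt a\Big(\frac1v+\frac v2\Big),\qquad v=\frac{b_1+ac_0}{\sqrt a}.$$
For $a\in[1/\kappa,1]$, we have $\sqrt{2/\chi}\le v\le\sqrt{2\chi}$, which gives the bound. ■

**Remark 1.** Ordinary momentum does not give this gain. For $K=1$ and $c_0=0$, the same integrals yield $J_1\ge b_1/(2c_1)$ and $J_2=ac_1/(2b_1)$. Thus $4\bar J_1\bar J_2\ge\operatorname{tr}\mathbf H/d$, as in Proposition 2.

*2) Bound for a Logarithmic Bank:* We next choose weights that asymptotically equalize the cost across curvatures.

**Theorem 2.** Fix $\phi\in(0,1)$. There is a bank with $K=\mathcal O(\ell/\phi)$ such that, as $\kappa\to\infty$,
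$$\gamma(F)\le(1+o(1))\frac{\ell}{(\pi-\phi)^2}.$$

*Proof:* Let $K=1+\lceil(\ell+2\sqrt\ell)/\phi\rceil$ and $y_k=-\ell-\sqrt\ell+(k-1)\phi$. Let $\theta(y)$ be affine, with $\theta(y_1)=\phi/4$ and $\theta(y_K)=\pi/2-\phi/4$. Its slope is $\theta'=(1+o(1))(\pi-\phi)/(2\ell)$. Set $c_0=b_1=0$, $c_1=\tan^2(\phi/4)$, and
$$b_k=e^{y_k},\qquad c_k=\tan^2\theta(y_k)-\tan^2\theta(y_{k-1}),\qquad k\ge2.$$

Write $\omega=\sqrt a\,v=e^y$ and $Q=i\omega F(i\omega)$. Then
$$\Re Q=c_1+\sum_{k\ge2}\frac{c_k}{1+e^{2(y_k-y)}},\qquad\Im Q=\sum_{k\ge2}\frac{c_k}{2\cosh(y-y_k)},\tag{5}$$
so that $\tan^2(\phi/4)\le\Re Q\le|Q|\le\cot^2(\phi/4)$. Moreover,
$$\frac{J_1+J_2}{\sqrt a}=\frac1\pi\int_0^\infty\frac{v^2+|Q|^2}{|Q-v^2|^2}dv,\qquad1=\frac1\pi\int_0^\infty\frac{2v\,\Im Q}{|Q-v^2|^2}dv.\tag{6}$$
The second identity is $\frac2\pi\int_0^\infty\Re G_a(i\omega)d\omega=1$, which holds because $G_a$ is stable and $sG_a(s)\to1$.

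The set where $|Q-v^2|>\ell^{-1/4}$ contributes $\mathcal O(\sqrt\ell)$ to the first integral. On its complement, $v$ is bounded above and away from zero, so $y$ is at distance at least $\sqrt\ell-\mathcal O(1)$ from both ends of the grid.

The function $\tan^2\theta(y)$ has first derivative of order $1/\ell$ and second derivative $\mathcal O(1/\ell^2)$. The kernels in (5) approach their limits exponentially. On the complement, therefore, $Q=\tan^2\theta(y)+o(1)$, $v=\tan\theta(y)+o(1)$, and
$$\Im Q=(1+o(1))\,2\theta'\tan\theta\sec^2\theta\sum_{k\in\mathbb Z}\frac{\phi}{2\cosh(y-y_k)}.$$
The last sum is at least $(\pi-\phi)/2$, since it is a Riemann sum of a unimodal function with integral $\pi/2$ and maximum $1/2$. Hence
$$\frac{v^2+|Q|^2}{2v\,\Im Q}\le\frac{1+o(1)}{2\theta'(\pi-\phi)}=(1+o(1))\frac\ell{(\pi-\phi)^2},$$
uniformly in $a$. The second identity in (6), whose integrand is nonnegative, completes the proof. ■

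**Remark 2.** Suppose that $\nabla f^n(\mathbf x)=\mathbf H^n(\mathbf x-\mathbf x^\star)$, with $\sum_nw^n\mathbf H^n=\mathbf H$ and $\|\mathbf H^n\mathbf H^{-1}\|\le B$. Over static channels, running MBAA on the local gradients produces the same global models, and device $n$ forms $\mathbf H^n\mathbf H^{-1}\mathbf g_t$. The overhead bounds grow by at most $B^2$.

## V. Lower Bound for All First-Order Algorithms

In this section the channels are static and $\mathbf e_0=\mathbf 0$. We take $\mathbf H=\mathbf O\mathbf D\mathbf O^\top$, with $\mathbf D$ diagonal and $\mathbf O$ Haar orthogonal. We first describe any algorithm by triangular matrices, and then prove an inequality that holds for all such matrices.

### A. Reduction to Triangular Matrices

Let $\mathbf C$ be the $T\times T$ lower triangular matrix of ones. Let $\mathbf E,\mathbf U\in\mathbb R^{T\times d}$ have rows $\mathbf e_t^\top\mathbf O$ and $\mathbf u_t^\top\mathbf O$.

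**Lemma 2.** Let $d>3T$. For any first-order algorithm, on an extension of the probability space,
$$\mathbf E=\mathbf C(\mathbf U+\mathbf Z),\qquad\mathbf U=-\mathbf B_0\mathbf E-\mathbf B_1\mathbf E\mathbf D+\mathbf B_2\mathbf Z'.$$
Here $\mathbf Z,\mathbf Z'$ are independent standard Gaussian matrices. The $T\times T$ matrices $\mathbf B_0,\mathbf B_1,\mathbf B_2$ may depend on them, and $\mathbf B_0,\mathbf B_1$ are strictly lower triangular.

*Proof:* In each iteration, reveal $\mathbf O^\top\mathbf u_t$, $\mathbf O^\top\mathbf e_t$, and $\mathbf H\mathbf e_t=\mathbf O(\mathbf D\mathbf O^\top\mathbf e_t)$. Each step applies $\mathbf O$ or $\mathbf O^\top$ to a vector determined by earlier answers and independent randomness. By Haar invariance and induction, $\mathbf O$ remains uniform among the orthogonal matrices consistent with the answers.

Let $\mathcal V_t$ be the span of $\mathbf O^\top\mathbf u_{t'}$, $\mathbf O^\top\mathbf e_{t'}$, and $\mathbf D\mathbf O^\top\mathbf e_{t'}$ over $t'<t$. Given the past and $\mathbf u_t$, the component of $\mathbf O^\top\mathbf u_t$ in $\mathcal V_t^\perp$ is zero or has a uniform direction. If it is zero, draw a direction afresh. Multiply the direction by an independent chi radius with $\dim\mathcal V_t^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $\mathcal V_t$. The result $\mathbf z_t'$ is standard Gaussian given the past, and $\mathbf O^\top\mathbf u_t\in\mathcal V_t+\mathbb R\mathbf z_t'$.

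The vector $\mathbf O^\top\mathbf z_t$ is standard Gaussian and independent of everything before it. Take it and $\mathbf z_t'$ as the rows of $\mathbf Z$ and $\mathbf Z'$. Eliminating the earlier $\mathbf O^\top\mathbf u_{t'}$ by induction gives the stated form. ■

Define $\mathbf S_a=(\mathbf I+\mathbf B_0\mathbf C+a\mathbf B_1\mathbf C)^{-1}$. Restricting to the columns that belong to eigenvalue $a$, we obtain
$$\mathbf E_a=\mathbf C\mathbf S_a(\mathbf Z_a+\mathbf B_2\mathbf Z_a'),\qquad\mathbf U_a=(\mathbf S_a-\mathbf I)\mathbf Z_a+\mathbf S_a\mathbf B_2\mathbf Z_a'.\tag{7}$$

### B. A Loss–Power Inequality

We now use only that $\mathbf S_a^{-1}$ is unit lower triangular and affine in $a$. All $o(1)$ terms refer to $\ell\to\infty$ and are uniform in $T$ and the matrices.

Let $a(z)=(\epsilon^2+z^2)/(1+z^2)$. Let $\mu$ be the image under $a(z)$ of the measure $\frac2\pi\frac{dz}{z^2+\epsilon^2}$ on $\mathbb R$, plus an atom of mass $1/\epsilon$ at $\epsilon^2$. Then
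$$\int d\mu=\frac3\epsilon,\qquad\int\sqrt a\,d\mu=1+\frac2\pi\int\frac{dz}{\sqrt{(z^2+\epsilon^2)(1+z^2)}}=\frac{4\ell}\pi+\mathcal O(1).\tag{8}$$
Define
$$\mathcal L=\int a\|\mathbf C\mathbf S_a\|_F^2\,d\mu,\qquad\mathcal P=\int\|\mathbf S_a-\mathbf I\|_F^2\,d\mu,\qquad\mathcal J_\tau=\Big(\frac{\pi\tau}T\Big)^2\mathcal L+\mathcal P.$$
We write $\operatorname{sym}\mathbf X=(\mathbf X+\mathbf X^\top)/2$. The next lemma replaces the family $\mathbf S_a$ by one nilpotent matrix.

**Lemma 3.** There are a real nilpotent $\mathbf X$ and an integer $0\le j_0\le\epsilon\ell^2\mathcal P$ such that $\|\mathbf X\|\le2/\epsilon$, $\mathbf I+\operatorname{sym}\mathbf X\succ\mathbf 0$, and
$$\mathcal J_\tau\ge\Big(1-\frac1\ell\Big)^2\sum_{j=j_0+1}^T\Big(\frac1{\nu_{j-j_0}}-\epsilon\Big)_+\Big(\frac{\tau^2}{j^2}+s_j^2\Big).$$
Here $s_j$ are the singular values of $\mathbf X$ and $\nu_j$ are the eigenvalues of $\mathbf I+\operatorname{sym}\mathbf X$, both in decreasing order.

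*Proof:* Put $\mathbf S=\mathbf S_{\epsilon^2}$. Let $\mathbf A$ be the unit lower triangular square root of $\mathbf S\mathbf S_1^{-1}$, given by a finite binomial series. Let $\mathbf R(z)=(\mathbf I+iz\mathbf A)^{-1}\mathbf S$. Since $\mathbf S_a^{-1}$ is affine,
$$\mathbf S_{a(z)}=(1+z^2)(\mathbf I+z^2\mathbf A^2)^{-1}\mathbf S=\frac{1+z^2}2[\mathbf R(z)+\mathbf R(-z)].$$
By Parseval's identity,
$$\mathbf M\triangleq\frac1\pi\int\mathbf R\mathbf R^*dz=2\int_0^\infty\mathbf A^{-1}e^{-y\mathbf A^{-1}}\mathbf S\mathbf S^\top e^{-y\mathbf A^{-\top}}\mathbf A^{-\top}dy\succ\mathbf 0,$$
and hence $\mathbf A\mathbf M+\mathbf M\mathbf A^\top=2\mathbf S\mathbf S^\top$.

A rational function that decays as $z^{-2}$ and has all its poles in one open half-plane integrates to zero over $\mathbb R$. Thus the entries of $\mathbf R(z)$ are orthogonal to those of $\mathbf R(-z)$, and
$$\mathcal L\ge\frac2\pi\int\frac{\|\mathbf C\mathbf S_{a(z)}\|_F^2}{(1+z^2)^2}dz=\operatorname{tr}(\mathbf C\mathbf M\mathbf C^\top).\tag{9}$$

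For $\mathcal P$, use the identities
$$\mathbf S_{a(z)}=\mathbf A^{-2}\mathbf S+\tfrac12(\mathbf I-\mathbf A^{-2})[\mathbf R(z)+\mathbf R(-z)],$$
$$\mathbf R(z)=\mathbf R(-i\epsilon)+(\epsilon-iz)\mathbf A(\mathbf I+\epsilon\mathbf A)^{-1}\mathbf R(z).$$
With $\mathbf V=(\mathbf A-\mathbf A^{-1})(\mathbf I+\epsilon\mathbf A)^{-1}$, they give
$$\mathbf S_{a(z)}-\mathbf I=\text{constant}+\tfrac12(\epsilon-iz)\mathbf V\mathbf R(z)+\tfrac12(\epsilon+iz)\mathbf V\mathbf R(-z).$$
By the same pole argument, the three terms are orthogonal under the weight $1/(z^2+\epsilon^2)$. Therefore
$$\mathcal P\ge\operatorname{tr}(\mathbf V\mathbf M\mathbf V^\top).\tag{10}$$

Let $\tilde{\mathbf A}=\mathbf M^{-1/2}\mathbf A\mathbf M^{1/2}$, so that
$$\mathbf W\triangleq\operatorname{sym}\tilde{\mathbf A}=\mathbf M^{-1/2}\mathbf S\mathbf S^\top\mathbf M^{-1/2}\succ\mathbf 0.$$
Set $\mathbf X=(\tilde{\mathbf A}-\mathbf I)(\mathbf I+\epsilon\tilde{\mathbf A})^{-1}$, which is nilpotent. The right side of (10) equals $\|\mathbf M^{1/2}(\mathbf I+\tilde{\mathbf A}^{-1})\mathbf X\|_F^2$. The factor $\mathbf I+\tilde{\mathbf A}^{-1}$ shortens no vector, because $\operatorname{sym}\tilde{\mathbf A}^{-1}\succ\mathbf 0$. The $j$-th singular value of $\mathbf C$ is $1/(2\sin\frac{(2j-1)\pi}{4T+2})\ge T/(\pi j)$.

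Let $m_1\le\dots\le m_T$ be the eigenvalues of $\mathbf M$. The trace rearrangement inequality, applied to (9) and (10), gives
$$\mathcal J_\tau\ge\sum_jm_j\big(\tau^2/j^2+s_j^2\big).\tag{11}$$

It remains to compare $m_j$ with $\nu_j$. Let $\omega_1\ge\dots\ge\omega_T$ be the eigenvalues of $\mathbf W$. The atom of $\mu$ gives $\|\mathbf S-\mathbf I\|_F^2\le\epsilon\mathcal P$, so the number $j_0$ of singular values of $\mathbf S-\mathbf I$ above $1/\ell$ is at most $\epsilon\ell^2\mathcal P$. On a subspace of codimension $j_0$, we have $\|\mathbf S^\top\mathbf y\|\ge(1-1/\ell)\|\mathbf y\|$. The Courant–Fischer theorem yields
$$m_j\ge(1-1/\ell)^2/\omega_{j-j_0},\qquad j>j_0.\tag{12}$$

Next, let $\mathbf x=(\mathbf I+\epsilon\tilde{\mathbf A})\mathbf y$, with $\mathbf y$ in the span of the top $j$ eigenvectors of $\mathbf W$. Then
$$\mathbf x^\top(\mathbf I+\mathbf X)\mathbf x=(1+\epsilon)\big(\mathbf y^\top\mathbf W\mathbf y+\epsilon\|\tilde{\mathbf A}\mathbf y\|^2\big)\ge\omega_j\|\mathbf y\|^2+\frac{\|\mathbf x-\mathbf y\|^2}\epsilon\ge\frac{\|\mathbf x\|^2}{1/\omega_j+\epsilon}.$$
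Hence $\nu_j>0$ and $1/\omega_j\ge1/\nu_j-\epsilon$. Together with (11) and (12), this proves the inequality.

Finally, for every $\mathbf y$ we have $\|\mathbf x\|^2\ge\|\mathbf y\|^2+\epsilon^2\|\tilde{\mathbf A}\mathbf y\|^2$ and $\mathbf X\mathbf x=\tilde{\mathbf A}\mathbf y-\mathbf y$. Thus $\|\mathbf X\|\le2/\epsilon$. ■

A small cost needs large $\nu_j$ and small $s_j$. Nilpotence, which expresses causality, prevents having both. Let $\psi(x)=x-\ln(1+x)\ge0$.

**Lemma 4.** For $0<\beta<1/2$,
$$\sum_j\psi\big(2\beta(\nu_j-1)\big)\le\frac1{1-2\beta}\sum_j\ln(1+\beta^2s_j^2).$$

*Proof:* Let $\mathbf Y=\mathbf I+2\beta\operatorname{sym}\mathbf X\succeq(1-2\beta)\mathbf I$. Then
$$1=\det(\mathbf I+\beta\mathbf X)^2=\det(\mathbf Y+\beta^2\mathbf X^\top\mathbf X)\le\det\mathbf Y\prod_j\Big(1+\frac{\beta^2s_j^2}{1-2\beta}\Big).$$
Take logarithms. Then use $\sum_j(\nu_j-1)=\operatorname{tr}\mathbf X=0$ and $\ln(1+cx)\le c\ln(1+x)$ for $c\ge1$, $x\ge0$. ■

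We average Lemma 4 over $\beta=e^y$ with a weight that gives the sharp constant. Put
$$\delta=\ell^{-1/4},\quad\Delta=\ell^{7/8},\quad\mathcal I=[-\ell+\Delta,-\Delta],\quad\ell_0=4(\ell-2\Delta)/\pi^2.$$
Let $\theta(y)$ increase affinely from $0$ to $\pi/2$ on $\mathcal I$, and set
$$p_0=\ell_0\cos^2\theta\cdot1_{\mathcal I},\qquad q_0=\ell_0\sin\theta\cos\theta\cdot1_{\mathcal I},\qquad\Lambda_0(y)=\frac4\pi\int_y^\infty q_0.$$
On $\mathcal I$ we have $\Lambda_0=\ell_0p_0=p_0^2+q_0^2$. The function $\Lambda_0$ equals $\ell_0^2$ to the left of $\mathcal I$ and zero to the right.

Let $p,q,\Lambda$ be the convolutions of these three functions with $\frac\delta2e^{-\delta|y|}$. For large $\ell$, they have the following properties.

- (a) $\Lambda(y)=\frac4\pi\int_y^\infty q$, and $p^2+q^2\le\Lambda\le\ell^2$ by Jensen's inequality.
- (b) The logarithms of $p$, $q$, and $\Lambda$ are $\delta$-Lipschitz.
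- (c) $p,q\le\delta\Lambda$, since $p\le\Lambda/\ell_0$ and $q=-\frac\pi4\Lambda'$.
- (d) $q(y)\le\ell e^{-\delta\operatorname{dist}(y,\mathcal I)}$.

Define
$$\Phi(s)=\frac{2}{\pi(1-2/\ell)}\int_{-\infty}^{-\ln\ell}\ln(1+e^{2y}s^2)\,q(y)e^{-y}dy,$$
$$\Psi(\nu)=\frac2\pi\int_{-\infty}^{-\ln\ell}\psi\big(2e^y(\nu-1)\big)\,q(y)e^{-y}dy,\qquad\Theta(b)=2b\,p(-\ln b)\,1_{\mathcal I}(-\ln b).$$
All three are nonnegative, and Lemma 4 gives
$$\sum_j\Psi(\nu_j)\le\sum_j\Phi(s_j).\tag{13}$$

**Lemma 5.** Fix $\eta>0$. For large $\ell$, all $\nu,b>0$, and $0\le s\le2/\epsilon$, we have $\Phi(s)\le5\ell e^{\ell-\delta\Delta}$ and
$$\Theta(b)+\Phi(s)\le(1+2\eta)\Big(\frac1\nu-\epsilon\Big)_+(b^2+s^2)+\Psi(\nu).\tag{14}$$

*Proof:* The function $\ln(1+e^{2v})e^{-v}/\pi$ is a probability density with exponential tails. Substituting $v=y+\ln s$ and using (b), we get
$$\Phi(s)\le(1+o(1))\,2s\,q(-\ln s),\qquad s>0.\tag{15}$$
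Since $\Phi$ is increasing and $2/\epsilon=2e^\ell$, the first claim follows from (d).

Suppose that $\nu\ge e^{\sqrt\ell}$. For $y\ge\ln\ell-\ln\nu$, the argument $x$ of $\psi$ is at least $\ell$, so $\psi(x)\ge(1-o(1))x$. Hence
$$\Psi(\nu)\ge(1-o(1))\,\nu\,[\Lambda(\ln\ell-\ln\nu)-\Lambda(-\ln\ell)]\ge(1-o(1))\,\nu\Lambda(-\ln\nu).\tag{16}$$
The last step uses (b) for the first term. For the second, $\Lambda$ is decreasing and is proportional to $e^{-\delta y}$ to the right of $\mathcal I$. Thus $\Lambda(-\ln\ell)\le e^{-\delta(\sqrt\ell-\ln\ell)}\Lambda(-\ln\nu)$.

*Case 1: $\nu<e^{\sqrt\ell}$.* Here $1/\nu-\epsilon\ge e^{-\sqrt\ell}/2$. By (d), $q(y)\le\ell e^{-\delta(y+\Delta)}$. With $\ln(1+x)\le x$, this gives $\Phi(s)\le2\ell e^{-\delta\Delta}s^2$. Also $\Theta(b)\le2\ell e^{-\Delta}b^2$. Since $\delta\Delta=\ell^{5/8}$, (14) follows.

*Case 2: $\nu>e^\ell/\ell$.* The point $-\ln\nu$ lies to the left of $\mathcal I$, so $\Lambda(-\ln\nu)\ge\ell_0^2/2$. By (16), $\Psi(\nu)\ge e^\ell$. The left side of (14) is $o(e^\ell)$.

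*Case 3: $e^{\sqrt\ell}\le\nu\le e^\ell/\ell$.* Put $y=-\ln\nu$. For $g\in\{p,q\}$ and $x=v\nu>0$, property (b) gives
$$2x\,g(-\ln x)\le2\nu v\,e^{\delta|\ln v|}g(y).$$
If $v\le1$, the right side is at most $2\delta\nu\Lambda(y)$ by (c). If $v\ge\ell^2$, it is at most $\nu v^2$, since $g\le\ell$. Otherwise $v^\delta=1+o(1)$, and $2vg\le(1+\eta)v^2+g^2/(1+\eta)$.

Apply these bounds to $(g,x)=(p,b)$ and $(q,s)$. By (15) and (a),
$$\Theta(b)+\Phi(s)\le(1+o(1))\Big[(1+\eta)\frac{b^2+s^2}\nu+\Big(\frac1{1+\eta}+4\delta\Big)\nu\Lambda(y)\Big].$$
Now (14) follows from (16) and $1/\nu-\epsilon\ge(1-1/\ell)/\nu$. ■

**Lemma 6.** Uniformly in $e^\ell\le\tau\le T$,
$$\mathcal J_\tau\ge(1-o(1))\frac{4\ell^2}{\pi^2}\tau.$$

*Proof:* We may assume $\mathcal P\le\ell^2\tau$, so that $j_0\le\ell^4e^{-\ell}\tau$. Apply (14) with $(\nu,b,s)=(\nu_{j-j_0},\tau/j,s_j)$ and sum over $j>j_0$. By Lemma 3 and (13),
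$$\sum_{j>j_0}\Theta(\tau/j)\le\frac{1+2\eta}{(1-1/\ell)^2}\mathcal J_\tau+\sum_{j\le j_0}\Phi(s_j).$$
The last sum is at most $5\ell^5e^{-\delta\Delta}\tau=o(\tau)$.

The nonzero terms on the left have $\tau e^{\Delta-\ell}\le j\le\tau e^{-\Delta}$. This whole range lies in $(j_0,T]$ and has $j\ge e^\Delta$. By (b), the left side is therefore $(1+o(1))\,2\tau\int_{\mathcal I}p$. Finally,
$$\int_{\mathcal I}p=\int p_0-\mathcal O(\ell/\delta)=(1+o(1))\frac{2\ell^2}{\pi^2},$$
and $\eta$ is arbitrary. ■

### C. Bound for the Overhead

**Theorem 3.** For every $\eta>0$ there is a $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $\rho\le\kappa^{-1/2}$, and $T\ge\rho^{-1}\ln^2\kappa$. For all sufficiently large $d$, there is a spectrum in $[1/\kappa,1]$ such that every first-order algorithm satisfying (1) over static channels has
$$\mathcal E_T\ge(1-\eta)\frac{\ln^2\kappa}{4\pi^4}\,\mathcal E^\star$$
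on average over Haar eigenvectors. This holds even if the algorithm knows $\mathbf x^\star$ and starts there.

*Proof:* By Carathéodory's theorem, some finitely supported probability measure $\mu'$ on $[1/\kappa,1]$ agrees with $\epsilon\mu/3$ on $\sqrt a$ and on all polynomials of degree at most $2T$. Give each atom $a$ a multiplicity $d_a$ with $d_a/d\to\mu'(\{a\})$. By (8), for large $d$,
$$m_H=(1+o(1))\frac{4\epsilon\ell}{3\pi}.\tag{17}$$

Apply Lemma 2. For large $d$, with probability at least $1-1/\ell$, the Gram matrix of the $2T$ rows of $\mathbf Z_a$ and $\mathbf Z_a'$ is at least $(1-1/\ell)\,d\,\mu'(\{a\})\mathbf I$ for every atom. This follows from the law of large numbers, and the required $d$ does not depend on the algorithm.

The entries of $\mathbf S_a$ are polynomials in $a$ of degree less than $T$. On the event above, whatever the values of $\mathbf B_0,\mathbf B_1,\mathbf B_2$, (7) therefore gives
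$$\Big(\frac{\pi\tau}T\Big)^2\sum_t\mathbf e_t^\top\mathbf H\mathbf e_t+\sum_t\|\mathbf u_t\|^2\ge\Big(1-\frac1\ell\Big)\frac{d\epsilon}3\mathcal J_\tau.$$

Choose $\tau=3\pi^2\rho T/(2\epsilon\ell^2)$, which lies in $[e^\ell,T]$ under our assumptions. By Lemma 6, the right side is at least $(2-o(1))Td\rho$. Taking expectations and using (3), we get $(\pi\tau/T)^2L_T\ge(1-o(1))\rho$, that is,
$$4\rho L_T\ge(1-o(1))\Big(\frac{4\epsilon\ell^2}{3\pi^3}\Big)^2.$$
By (4) and (17), the overhead is at least $(1-o(1))\ell^2/\pi^4$. ■

Combining Theorems 1–3 and letting $\phi\to0$ answers our question.

**Corollary 2.** For any fixed $\vartheta,r\ge0$, as $\kappa\to\infty$,
$$\Gamma^\star(\kappa)=(1+o(1))\frac{\ln^2\kappa}{4\pi^4}.$$

**Remark 3.** Theorem 3 concerns gradients at the global models, with $d$ large compared with $T$. A device that may evaluate many gradients elsewhere, or that runs for more than $d$ iterations, can learn $\mathbf H$. The constant is exact for static channels and for the worst channel law. We do not claim that it is optimal for each fading law.

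## VI. Numerical Comparison

Corollary 2 is asymptotic, and its leading term exceeds one only when $\kappa>e^{2\pi^2}\approx3.7\times10^8$. For moderate $\kappa$, the explicit bounds in Proposition 2 and Corollary 1 are more informative. The table evaluates these worst-case formulas in the low-SNR limit. Its entries are not simulation results.

| $\kappa$ | OMUAA and OMUAA-DR (constant multiplier), overhead at least | One-buffer MBAA, overhead at most | Power saving at least |
|---|---|---|---|
| $10^4$ | 25.5 | 3.63 | 8.4 dB |
| $10^6$ | 250.5 | 8.95 | 14.4 dB |
| $10^8$ | 2500.5 | 26.1 | 19.8 dB |

## VII. Conclusions

We have determined the power cost of training from gradients at the noisy global model under analog gradient aggregation. For high-dimensional quadratic losses at low SNR, the worst-case overhead is asymptotically $\ln^2\kappa/(4\pi^4)$. A fixed bank of momentum buffers approaches this value, whereas constant-step gradient updates pay at least $\sqrt\kappa/4$. Nonlinear processing, adaptive coefficients, and additional memory cannot improve the leading term. The corresponding limits for non-quadratic losses and for local losses with different minimizers remain open.
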